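# Minimax Fixed-Budget Best Arm Identification on a Given Arm Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-budget best arm identification in linear bandits, the algorithm OD-LinBAI of Yang and Tan errs with probability $\exp(-\Omega(T/(H_{2,\mathrm{lin}}\log d)))$. The matching lower bound uses one arm set, the standard basis padded with zero vectors. We ask on which other arm sets this rate is optimal. Write the best rate on an arm set $\mathcal A\subset\mathbb R^d$ as $\exp(-T/(\kappa(\mathcal A)H_{2,\mathrm{lin}}))$. We prove that every set of $K$ arms in general position satisfies
$$2\ln(d/\ln K)-O(\ln\ln d)\le\kappa(\mathcal A)\le2\ln d+O(1).$$
Thus, when $\ln K=d^{o(1)}$, every such set is as hard as the standard basis, including the leading constant. Without general position, the least possible value of $\kappa$ is $\Theta(\ln(d^2/K))$ for $K\le cd^2$, and $d^2$ arms suffice to remove the logarithm. The lower bounds follow from two geometric theorems, which find a large standard multi-armed bandit on a face of the convex hull of the arms.

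## 1 Introduction

In best arm identification with a fixed budget, an agent makes $T$ noisy measurements and then names the arm that it believes has the largest mean. In a linear bandit, the means are a linear function of known vectors in $\mathbb R^d$, so one measurement can be informative about many arms.

Yang and Tan [16] showed that the error exponent can be controlled by the top $d$ gaps alone, through a hardness quantity $H_{2,\mathrm{lin}}$. Their algorithm pays a further factor $\log d$. They prove this factor necessary by choosing the arm vectors so that the problem becomes a standard $d$-armed bandit.

In an application, however, the arm vectors are given and only the parameter is unknown. Moreover, the arm set in that proof is one in which arms carry no information about each other. One might therefore expect a richer arm set to admit a better guarantee. We show that it generically does not.

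**Main contributions.**

(i) We prove a minimax lower bound for each simplicial arm set, a class that includes all sets in general position. For any fixed $\gamma>0$, OD-LinBAI is minimax optimal up to constants in the exponent on each such set with $K\le\exp(d^{1-\gamma})$ arms. When $\ln K=d^{o(1)}$, we obtain the exact leading constant.

(ii) With no assumption on position, we show that OD-LinBAI is minimax optimal on each set of $K\le d^{2-\gamma}$ distinct arms.

(iii) We construct arm sets showing that the dependence on $K$ in both lower bounds is tight. On one of them, with fewer than $d^2$ arms, OD-LinBAI loses a factor of order $\log d$ in the exponent.

**Related work.** The logarithmic factor for standard bandits appears in the upper bound of Audibert et al. [1], and Carpentier and Locatelli [3] proved it necessary. The fixed-confidence lower bounds of [5, 13] apply to every linear instance, but they are optimization problems whose values may be far below $H_{2,\mathrm{lin}}$. Balagopalan et al. [2] transfer fixed-confidence guarantees to a fixed budget up to logarithmic factors.

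Two recent papers give minimax bounds on a prescribed arm set. Maiti et al. [10] show that finding an $\varepsilon$-best arm takes $\Omega(d\varepsilon^{-2}\log(1/\delta))$ samples on every arm set. That problem places no condition on the gaps. Maynard-Zhang et al. [11] characterize the non-stationary problem through the edges of the convex hull, and note the absence of an arm-set-dependent lower bound for the stationary fixed-budget problem. We borrow two devices from them: adding a large multiple of a vector that exposes a face, and comparing an arm only with its neighbors.

Our geometric argument draws on Banach space theory. That symmetric polytopes with few vertices have concentrated norms and $\ell_1$ structure goes back to [6, 7]. We also use Maurey's sampling method [12], random signed sums as in Elton [4], and restricted invertibility [14]. The new requirement here is that the structure be nearly isometric and consist of arms lying on one face.

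## 2 Problem setup and preliminaries

**Linear bandits.** An arm set $\mathcal A$ consists of $K$ distinct vectors that span $\mathbb R^d$, where $d\ge3$. Pulling $a\in\mathcal A$ returns $\langle\theta,a\rangle$ plus independent $\mathcal N(0,1)$ noise. An algorithm knows $\mathcal A$ and $T$, and may be adaptive and randomized.

We consider parameters $\theta$ with a unique best arm. Let $\Delta_i$ be the gap of the $i$-th best arm, with $\Delta_1=\Delta_2$. Following [16], set
$$H_{2,\mathrm{lin}}=\max_{2\le i\le d}i\Delta_i^{-2},\qquad H_{1,\mathrm{lin}}=\sum_{i=1}^d\Delta_i^{-2}.$$
We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive universal constants.

**The price of an arm set.** The *price* of an algorithm on $\mathcal A$ is the infimum of all $k>0$ such that
$$\limsup_{T\to\infty}\frac1T\ln\Pr\nolimits_\theta[\text{error}]\le-\frac1{k\,H_{2,\mathrm{lin}}(\theta)}\qquad\text{for every }\theta .$$
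Let $\kappa(\mathcal A)$ be the infimum of the price over all algorithms. By [16, Theorem 2], OD-LinBAI has price at most $32\lceil\log_2d\rceil$ on every arm set.

**Simplicial arm sets.** We call $\mathcal A$ *simplicial* if, whenever $\langle\theta,\cdot\rangle$ is not constant on $\mathcal A$, the arms maximizing it are affinely independent. This holds if $\mathcal A$ is in general position, meaning that no $d+1$ arms lie on an affine hyperplane. It holds almost surely if the arms have a joint density, and also if an intercept coordinate is then appended.

**G-optimal design.** By the Kiefer–Wolfowitz theorem [8], there is a distribution $\pi$ on $\mathcal A$ such that $V=\sum_a\pi(a)aa^\top$ satisfies $\|a\|_{V^{-1}}^2\le d$ for all arms, with equality on the support of $\pi$.

**Embedded bandits.** We say that $\mathcal A$ *contains a $j$-armed bandit with gain $\beta$* if there are arms $v_1,\dots,v_j$, a vector $\theta_0$ and a linear map $\Phi:\mathbb R^d\to\mathbb R^j$ such that:

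- the arms maximizing $\langle\theta_0,\cdot\rangle$ are exactly $v_1,\dots,v_j$;
- $\Phi v_i=e_i$ for all $i$, and $|\Phi a|^2\le\beta$ for all $a\in\mathcal A$.

The first condition lets us make $v_1,\dots,v_j$ the only contenders. The second lets us vary their means freely, while no arm reveals more than $\beta$ times the information of a direct pull.

## 3 Algorithm

Our upper bounds use a G-optimal first phase, as in OD-LinBAI, followed by a reweighted form of Successive Rejects [1]. For $i\ge2$ and $n\ge1$, define
$$q_i=\lfloor\sqrt i\rfloor,\qquad w_i=\frac{2(q_i+1)}{q_i(i-q_i+1)},\qquad W_n=8+w_2+\sum_{i=2}^nw_i .$$
The weights are nonincreasing and $w_i=2/i+O(i^{-3/2})$. Hence $W_n=2\ln n+O(1)$.

> **Algorithm 1: Shortlist and Reject**
>
> **Input:** a budget $T>K$, the arm set, and a rule that maps an estimate of $\theta$ to a shortlist of $n\le d$ arms.
>
> 1. Set $m=(T-K)/W_n$.
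> 2. Pull each arm $\lceil8m\pi(a)\rceil$ times and compute the least squares estimate $\hat\theta$.
> 3. Keep only the shortlist of $\hat\theta$, and discard all samples.
> 4. For $i=n,\dots,2$: bring each survivor to $\lfloor w_im\rfloor$ samples, and reject one with the lowest sample mean.
>
> **Output:** the last survivor.

The number of pulls is at most $K+mW_n=T$. The default shortlist consists of the $d$ arms with the largest estimated means. On special arm sets, a much shorter list is equally safe.

## 4 Main results

### 4.1 Upper bound

**Theorem 1.** *Algorithm 1, with suitable shortlist rules, gives the following bounds.*

*(i) Every arm set has $\kappa\le2\ln d+C$.*

*(ii) For $d\le K\le d^2$, some set of at most $K$ arms, each a vertex of the convex hull, has $\kappa\le2\ln(d^2/K)+C$.*

*(iii) For $d\le K\le e^d$, some simplicial set of at most $K$ arms has $\kappa\le2\ln(d/\ln K)+C\ln\ln d$.*

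The proof is in Appendix A. These bounds serve to show that the lower bounds below are tight, and we have not optimized the factors in front of the exponential.

### 4.2 Lower bound

The central result is geometric. It is proved in Appendix B.

**Theorem 2.** *Let $j\ge2$ be an integer.*

*(i) If $\mathcal A$ is simplicial, $0<\varepsilon<1$ and*
$$j\le\frac{c\,\varepsilon^8d}{\ln K\,\ln^2d},$$
*then $\mathcal A$ contains a $j$-armed bandit with gain $1+\varepsilon$.*

*(ii) Every arm set with $K\le d^2/(20^4j^6)$ contains a $j$-armed bandit with gain $2$.*

A change of measure, given in Appendix C, then yields a bound valid at every budget.

**Theorem 3.** *Suppose that one of the following holds:*

- *$\mathcal A$ is simplicial and $\ell:=2\ln(d/\ln K)-C\ln\ln d$ is positive;*
- *$K\le cd^2$ and $\ell:=c\ln(d^2/K)$.*

*Then $\kappa(\mathcal A)\ge\ell$. Moreover, for every $h>0$, every $T$ and every algorithm, some $\theta$ with $H_{2,\mathrm{lin}}(\theta)=h$ satisfies*
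$$\Pr\nolimits_\theta[\text{error}]\ge\frac14\exp\Big(-\frac T{h\ell}\Big),\tag{1}$$
*and some $\theta'$ satisfies*
$$\Pr\nolimits_{\theta'}[\text{error}]\ge\frac14\exp\Big(-\frac{48\,T}{H_{1,\mathrm{lin}}(\theta')\,\ell}\Big).\tag{2}$$

Bound (1) holds even for algorithms that know $h$. Bound (2) has the form of the adaptation bound in [16, Theorem 3], now on a prescribed arm set.

Table 1 combines Theorems 1 and 3. The largest prices are attained, to the stated accuracy, by the standard basis.

**Table 1.** The range of $\kappa(\mathcal A)$ over sets of at most $K$ arms.

| Arm sets | Smallest price | Largest price |
|---|---|---|
| Simplicial, $d\le K\le e^d$ | $2\ln(d/\ln K)+O(\ln\ln d)$ | $2\ln d+O(\ln\ln d)$ |
| Arbitrary, $d\le K\le cd^2$ | $\Theta(\ln(d^2/K))$ | $2\ln d+O(\ln\ln d)$ |

**Remark 1.** As in [16], the norm of $\theta$ is unrestricted. The hard parameters in (1) scale as $h^{-1/2}$, so they lie in the unit ball once $h$ exceeds a threshold depending on $\mathcal A$. This threshold can be large for nearly degenerate sets.

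### 4.3 Comparisons to other algorithms

**Comparisons to OD-LinBAI.** Its price is almost independent of the geometry.

**Proposition 1.** *Suppose that two linearly independent arms are exactly the maximizers of some linear function. Then OD-LinBAI has price at least $4\lceil\log_2d\rceil$.*

The hypothesis holds for all sets in Theorem 3 and for those constructed in Theorem 1. On these sets, OD-LinBAI is therefore minimax optimal up to constants exactly when $\kappa=\Omega(\ln d)$. Theorem 1(ii) with $K=d^2$ gives a set on which it loses a factor of order $\ln d$. By Theorem 3, every perturbation of that set into general position restores its optimality.

**Comparisons to geometry-aware algorithms.** Guarantees such as those of [2] can be much better than that of OD-LinBAI at particular parameters. By Theorem 3, on a simplicial set with $\ln K\le d^{1-\gamma}$, no algorithm improves it by more than a constant factor at all parameters. This includes algorithms designed for that one set.

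## 5 Conclusions and Future Work

The factor $\log d$ is necessary on each generic arm set with up to $\exp(d^{1-\gamma})$ arms, and on each arm set with up to $d^{2-\gamma}$ arms. The exponents $1$ and $2$ are sharp for simplicial and arbitrary sets respectively.

Two questions remain. First, our bounds for arbitrary sets match only up to a constant factor. To first order they would agree if Theorem 2(ii) held with $j=(d^2/K)^{1-o(1)}$ and gain $1+o(1)$. Second, combinatorial arm sets with more than $d^2$ arms are often not simplicial, and our lower bounds then do not apply.

## Appendix A. Proofs of Theorem 1 and Proposition 1

Write $H=H_{2,\mathrm{lin}}(\theta)$. The first lemma handles Step 4. Like the analysis in [15], it uses the fact that a rejected arm must lose to all other survivors.

**Lemma 1.** *For large $T$, given any shortlist containing the best arm, Step 4 rejects that arm with probability at most $n2^ne^{-(m-n)/H}$.*

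*Proof.* Draw the samples of Step 4 in advance. Suppose that the best arm is rejected when $i$ arms survive, and put $q=q_i$ and $N=\lfloor w_im\rfloor$. The $q$ worst survivors have gaps at least $\Delta_{i-q+1}\ge\sqrt{(i-q+1)/H}$. The average of their $N$-sample means is at least the $N$-sample mean of the best arm.

For a fixed set of $q$ arms with such gaps, this has probability at most
$$\exp\Big(-\frac{N(i-q+1)}{2(1+1/q)H}\Big)=\exp\Big(-\frac N{w_iH}\Big)\le e^{-(m-n)/H},$$
because $1/w_i\le n$. Take a union bound over $i$ and over subsets of the shortlist. ∎

**Proof of Theorem 1.** By Lemma 1, the price is at most $W_n=2\ln n+O(1)$ provided that the shortlist misses the best arm with probability $O(e^{-m/H})$, where the implied constant may depend on $\mathcal A$. The design matrix in Step 2 dominates $8mV$, so for $s>0$,
$$\Pr[\langle\hat\theta-\theta,z\rangle\ge s]\le\exp\big(-4ms^2/\|z\|_{V^{-1}}^2\big).\tag{3}$$

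*(i)* Use the default shortlist. If it misses the best arm, then some arm with gap at least $\Delta_d$ has an estimate at least as large as that of the best arm. Differences of arms satisfy $\|z\|_{V^{-1}}^2\le4d$. By (3), the probability is at most $Ke^{-m\Delta_d^2/d}\le Ke^{-m/H}$.

*(ii)* Let $j=\lceil d^2/K\rceil$. If $j>d/2$, take the standard basis and apply (i). Otherwise, split the coordinates into $j$ groups with sizes between $2$ and $\lceil d/j\rceil$, as in Turán's construction. Take the arms
$$a_{xy}=e_x+e_y/d,\qquad x\ne y\text{ in the same group}.$$
There are at most $d^2/j\le K$ of them. They lie on a sphere, so all are vertices. Since $e_x=(a_{xy}-a_{yx}/d)/(1-d^{-2})$, they span $\mathbb R^d$ and $\|e_x\|_{V^{-1}}\le2\sqrt d$.

In each group, shortlist the two arms formed from the two largest coordinates of $\hat\theta$. Thus $n=2j$.

Let $a_{xy}$ be the best arm and let $p$ be another coordinate in its group. Comparison with $a_{yx}$ and $a_{xp}$ gives $\theta_x>\theta_y\ge\theta_p+d\Delta_2$. A miss requires $\hat\theta_p\ge\min(\hat\theta_x,\hat\theta_y)$ for some such $p$. By (3), this has probability at most $2de^{-md\Delta_2^2/4}\le2de^{-m/H}$.

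*(iii)* Let $j=\lceil3d\ln(5d)/\ln K\rceil$. If $j>d/2$, again take the standard basis. Otherwise, split $\mathbb R^d$ into $j$ orthogonal blocks with dimensions between $2$ and $\lceil d/j\rceil$.

In a block of dimension $b$, take a $(1/d)$-net of the unit sphere that is in general position and has at most $(5d)^b$ points. A small random perturbation of a $1/(2d)$-net provides one. Let $\mathcal A$ be the union of these nets. Its size is at most $(5d)^{3d/j}\le K$.

For $\theta\ne0$, the largest mean is positive. Within each block, the maximizing arms therefore lie on a hyperplane that misses the origin, and by general position they are linearly independent. So is their union over the blocks. Hence $\mathcal A$ is simplicial.

For a unit vector $u$ in a block, every point of the net that maximizes $\langle u,\cdot\rangle$ is within $1/d$ of $u$. It follows that the hull of the net contains the ball of radius $1/2$ in that block, and that its edges have length at most $2/d$. Each edge vector $z$ therefore satisfies $\|z\|_{V^{-1}}^2\le4d|z|^2\le16/d$.

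Shortlist the empirically best arm of each block, so that $n=j$. A vertex that strictly beats all its neighbors is the unique maximizer over a polytope. A miss thus requires a neighbor of the best arm, within its block, to have an estimate at least as large. By (3), this has probability at most $Ke^{-md\Delta_2^2/4}\le Ke^{-m/H}$. ∎

**Proof of Proposition 1.** Perturb the given linear function slightly, so that the two arms rank first and second, $\Delta_3>\Delta_2$, and $H=2/\Delta_2^2$. Since $d\ge3$, the last phase of OD-LinBAI has two active arms. With probability tending to one, they are these two.

The G-optimal design on two independent vectors is uniform. The last phase therefore pulls each $(1+o(1))T/(2\lceil\log_2d\rceil)$ times and compares the fresh sample means. By the Gaussian tail estimate, it errs with probability
$$\exp\Big(-\frac{(1+o(1))\,T}{4\lceil\log_2d\rceil H}\Big).\qquad∎$$

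In construction (ii), the hypothesis of Proposition 1 holds for $a_{xy},a_{yx}$. In construction (iii), it holds for any edge within a block.

## Appendix B. Proof of Theorem 2

The statement is invariant under invertible linear maps, so assume that $V=I/d$. Then all arms have $|a|\le1$, with equality on the support of $\pi$, and
$$\mathbb E_{a\sim\pi}\langle u,a\rangle^2=|u|^2/d\qquad\text{for all }u.\tag{4}$$

### B.1 Simplicial arm sets

Define
$$Q=\operatorname{conv}(\pm\mathcal A),\qquad \sigma(u)=\max_{a\in\mathcal A}|\langle u,a\rangle|,\qquad \|z\|_Q=\max_{\sigma(u)\le1}\langle u,z\rangle .$$
By (4), $|u|/\sqrt d\le\sigma(u)\le|u|$. Thus $Q$ lies between the Euclidean balls of radii $1/\sqrt d$ and $1$. Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

We use two known results.

- **Gaussian concentration.** A $1$-Lipschitz function of $g\sim\mathcal N(0,I)$ differs from its mean by more than $r$ with probability at most $2e^{-r^2/2}$.
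- **Restricted invertibility [14].** Let $U\in\mathbb R^{k\times n}$ satisfy $UU^\top=I_k$, and let $0<\zeta<1$. Then some $S\subseteq[n]$ with $|S|\ge\lfloor\zeta^2k\rfloor$ satisfies $|U\alpha|^2\ge(1-\zeta)^2(k/n)|\alpha|^2$ for all $\alpha$ supported on $S$.

The main lemma finds many arms that lie, up to sign, on one face of $Q$, and whose signed sums have almost no cancellation. It does not require $\mathcal A$ to be simplicial.

**Lemma 2.** *Let $0<\eta<1$ and let $n$ be an integer with $1\le n\le\eta^2d/(720^2\ln K\ln^2d)$. There are a vector $u_0$, with $\langle u_0,\cdot\rangle$ not constant on $\mathcal A$, and arms $v_1,\dots,v_n$, possibly repeated, such that*
$$|\langle u_0,v_i\rangle|=\sigma(u_0)\ \text{ for all }i,\qquad\mathbb E\Big\|\sum_i\xi_iv_i\Big\|_Q\ge(1-\eta)n .$$

*Proof.* **Step 1: choose a scale.** Put
$$D(z,t)=\operatorname{dist}(z,tQ)=\max_{|u|\le1}\{\langle u,z\rangle-t\sigma(u)\},\qquad f(t)=\mathbb E D(g,t).$$
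Since $\mathbb E|g|\ge\sqrt{2d/\pi}$ and $D(g,t)\ge|g|-t$, we have $f(\sqrt d/4)\ge\sqrt d/2$. Also
$$D(g,t)\le(|g|-t/\sqrt d)_+\le|g|^2\sqrt d/(4t),$$
so $f(t)\le\sqrt d/4$ for $t\ge d$. At most $6\ln d$ doublings lead from $\sqrt d/4$ to a value at least $d$. Hence some $t>0$ satisfies
$$f(t)-f(2t)\ge\Gamma:=\frac{\sqrt d}{24\ln d}.$$
Fix this $t$ and set $r=3\sqrt{n\ln K}$. The hypothesis on $n$ gives $r\le\eta\Gamma/10$.

**Step 2: choose a face.** Let $Y$ be the set of averages of $n$ elements of $\pm\mathcal A$, with repetition allowed. It is symmetric and has at most $(2K)^n$ elements. Since $\mathcal A$ spans $\mathbb R^d$, there is, up to sign, at most one unit vector $w$ with $\langle w,\cdot\rangle$ constant on $\mathcal A$.

The following functions of $g$ are $1$-Lipschitz:
$$D(g,t),\qquad D(g,2t),\qquad D(g+ty,2t)\ \ (y\in Y),\qquad\langle w,g\rangle\ \ (\text{if }w\text{ exists}).$$
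As $2((2K)^n+3)e^{-r^2/2}<1$, we can fix a point $g$ at which each is within $r$ of its mean. Write $D_0=D(g,t)$. Then
$$D_0\ge\Gamma-r>r,\qquad D(g,2t)\le D_0-\Gamma+2r.\tag{5}$$

Let $tx$ be the point of $tQ$ nearest to $g$. Then $g=tx+D_0u_0$, where $|u_0|=1$ and $\langle u_0,x\rangle=\sigma(u_0)$. Since $\langle u_0,g\rangle\ge D_0>r$, we have $u_0\ne\pm w$. So $\langle u_0,\cdot\rangle$ is not constant on $\mathcal A$. The point $x$ lies in the convex hull of
$$F=\{z\in\pm\mathcal A:\langle u_0,z\rangle=\sigma(u_0)\}.$$

**Step 3: every short average on the face is far from $x$.** Let $y$ be an average of $n$ elements of $F$. Testing with $u_0$ gives $D(g+ty,2t)\ge D_0$.

Both $Q$ and the Gaussian law are symmetric, so $D(\cdot+ty,2t)$ and $D(\cdot-ty,2t)$ have the same mean. By the choice of $g$, it follows that $D(g-ty,2t)\ge D_0-2r$. That is, some $|u|\le1$ satisfies
$$\langle u,g\rangle-t\langle u,y\rangle-2t\sigma(u)\ge D_0-2r.\tag{6}$$

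We use (6) twice. First, $\langle u,g\rangle\le t\langle u,x\rangle+D_0$, so
$$t\langle u,x-y\rangle\ge2t\sigma(u)-2r.$$
Second, $\langle u,g\rangle-2t\sigma(u)\le D(g,2t)$, so (5) gives
$$t\sigma(u)\ge-t\langle u,y\rangle\ge\Gamma-4r\ge\Gamma/2.$$
Together these yield
$$\|x-y\|_Q\ge\frac{\langle u,x-y\rangle}{\sigma(u)}\ge2-\frac{4r}\Gamma\ge2(1-\eta).\tag{7}$$

**Step 4: symmetrize.** Let $Z_i,Z_i'$, for $i\in[n]$, be independent copies of a random element of $F$ with mean $x$. By (7), Jensen's inequality and the symmetry of $Z_i'-Z_i$,
$$2(1-\eta)n\le\mathbb E\Big\|\sum_i(x-Z_i)\Big\|_Q\le\mathbb E\Big\|\sum_i\xi_i(Z_i'-Z_i)\Big\|_Q\le2\,\mathbb E\Big\|\sum_i\xi_iZ_i\Big\|_Q .$$
Fix values $Z_i=\pm v_i$, with $v_i\in\mathcal A$, for which the expectation over $\xi$ in the last term is at least $(1-\eta)n$. The signs $\pm$ do not affect that expectation. ∎

The next lemma turns the absence of cancellation into a linear map.

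**Lemma 3.** *Let $0<\zeta<1/2$, and suppose that arms $v_1,\dots,v_n$ satisfy $\mathbb E\|\sum_i\xi_iv_i\|_Q\ge(1-\zeta^3/2)n$. Then there are a linear map $\Psi:\mathbb R^d\to\mathbb R^n$ and a set $S\subseteq[n]$ with $|S|\ge\lfloor\zeta^2n/2\rfloor$ such that $|\Psi a|\le1$ for all arms and*
$$\Big|\sum_{i\in S}\alpha_i\Psi v_i\Big|^2\ge(1-\zeta)^5|\alpha|^2\qquad\text{for all }\alpha\in\mathbb R^S .$$

*Proof.* For each sign vector $\xi$, choose $u_\xi$ with $\sigma(u_\xi)\le1$ that attains $\|\sum_i\xi_iv_i\|_Q$. Let $\Psi$ have rows $\psi_i=\mathbb E[\xi_iu_\xi]$. The $\xi_i$ are orthonormal, so Bessel's inequality gives
$$|\Psi a|^2=\sum_i\big(\mathbb E[\xi_i\langle u_\xi,a\rangle]\big)^2\le\mathbb E\langle u_\xi,a\rangle^2\le1 .$$

Let $M$ have columns $\Psi v_1,\dots,\Psi v_n$ and singular values $s_1,\dots,s_n$. Then $\sum_i s_i^2\le n$ and
$$\sum_is_i\ge\operatorname{tr}M=\mathbb E\Big\|\sum_i\xi_iv_i\Big\|_Q\ge(1-\zeta^3/2)n .$$
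Hence $\sum_i(1-s_i)^2\le\zeta^3n$. The number $k$ of singular values that are at least $1-\zeta$ is therefore at least $(1-\zeta)n$.

Let the rows of $U$ be the corresponding right singular vectors. Then $UU^\top=I_k$ and $|M\alpha|\ge(1-\zeta)|U\alpha|$ for all $\alpha$. Restricted invertibility applied to $U$ gives $S$. ∎

**Proof of Theorem 2(i).** Put $\zeta=\varepsilon/10$ and $\eta=\zeta^3/2$, and take the largest $n$ allowed in Lemma 2. If $c$ is small enough, then $\zeta^2n/2\ge2j$. Lemmas 2 and 3 give $u_0$, $\Psi$ and a set $S$ with $|S|\ge2j$.

After possibly replacing $u_0$ by $-u_0$, at least $j$ of the arms indexed by $S$ maximize $\langle u_0,\cdot\rangle$ over $\mathcal A$. Relabel $j$ of them as $v_1,\dots,v_j$. By Lemma 3, they are distinct, and the matrix $N=[\Psi v_1,\dots,\Psi v_j]$ has least singular value at least $(1-\zeta)^{5/2}$. Hence $\Phi=(N^\top N)^{-1}N^\top\Psi$ satisfies
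$$\Phi v_i=e_i,\qquad|\Phi a|^2\le(1-\zeta)^{-5}\le1+\varepsilon\quad(a\in\mathcal A).$$

Since $\mathcal A$ is simplicial, the arms maximizing $\langle u_0,\cdot\rangle$ are affinely independent. Some affine function therefore equals $0$ on $v_1,\dots,v_j$ and $-1$ on the other maximizers. Adding a small positive multiple of its gradient to $u_0$ gives the required $\theta_0$. ∎

### B.2 Arbitrary arm sets

Now a face may contain unwanted arms that no perturbation removes. We exclude them by a dimension count.

**Proof of Theorem 2(ii).** **Step 1: choose nearly orthogonal clusters.** Put $\tau=1/(20j)$ and draw arms $u_1,\dots,u_j$ independently from $\pi$. Define
$$\mathcal N_i=\{a\in\mathcal A:|\langle u_i,a\rangle|>\tau\},\qquad E_i=\operatorname{span}\mathcal N_i .$$
By (4) and Markov's inequality, $\mathbb E\dim E_i\le\mathbb E|\mathcal N_i|\le K/(d\tau^2)$.

For $l\ne i$, independence and (4) show that the projection of $u_l$ onto $E_i$ has expected squared length at most $K/(d^2\tau^2)$. The sum over all pairs is at most $j^2K/(d^2\tau^2)\le\tau^2$. We can therefore fix a draw for which
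$$|\langle u_l,z\rangle|\le\tau|z|\qquad(z\in E_i,\ l\ne i).\tag{8}$$

Let $\Psi x=(\langle u_i,x\rangle)_{i\le j}$. By (8), for each arm $a$, at most one coordinate of $\Psi a$ exceeds $\tau$ in absolute value. Thus $\|\Psi a\|_1\le1+j\tau=1.05$. Also $(\Psi u_i)_i=1$.

**Step 2: find a face that meets every cluster.** Let $P=\operatorname{conv}\mathcal A$ and
$$\nu=\max_{x\in P}\min_i(\Psi x)_i,$$
attained at $x^*$. The average of the $u_i$ shows that $\nu\ge1/j-\tau=19\tau$.

By the minimax theorem, some probability vector $p$ satisfies $\max_{x\in P}\langle p,\Psi x\rangle=\nu$. Let $F$ be the face of $P$ on which this maximum is attained. It contains $x^*$. Taking $x=u_i$ gives $p_i\le\nu+\tau$.

Since $\nu>\tau$, each arm $a\in F$ has a coordinate with $(\Psi a)_i>\tau$. For this $i$ we have $\nu\le p_i(\Psi a)_i+\tau$. Therefore
$$(\Psi a)_i\ge\frac{\nu-\tau}{\nu+\tau}\ge0.9,\qquad\|\Psi a-e_i\|_1\le0.15.\tag{9}$$

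Let $y$ be a vertex of the polytope $\{x\in P:\Psi x=\Psi x^*\}$, and let $G\subseteq F$ be the face of $P$ whose relative interior contains $y$. The map $\Psi$ is injective on the direction space of $G$, since otherwise $y$ would not be a vertex. As $\Psi G$ lies in a hyperplane, $\dim G\le j-1$.

For each $i$, we have $(\Psi y)_i\ge\nu>\tau$, so $G$ contains an arm $v_i$ with $(\Psi v_i)_i>\tau$. By (9), the matrix $M=[\Psi v_1,\dots,\Psi v_j]$ satisfies
$$\|M\alpha-\alpha\|_1\le0.15\|\alpha\|_1\qquad\text{for all }\alpha.\tag{10}$$
So $M$ is invertible. The $v_i$ are therefore linearly independent, and their affine hull contains $G$.

**Step 3: the face contains no other arm.** Let $a\in G$ be an arm. It lies in some $\mathcal N_i$. Write
$$z=a-v_i=\sum_l\alpha_lv_l,\qquad\sum_l\alpha_l=0.$$
Then $z\in E_i$, $|z|\le\|\alpha\|_1$ and $\Psi z=M\alpha$. By (10) and (8),
$$\tfrac12\|\alpha\|_1\le\sum_{l\ne i}|\alpha_l|\le\sum_{l\ne i}|\langle u_l,z\rangle|+0.15\|\alpha\|_1\le0.2\|\alpha\|_1 .$$
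Hence $\alpha=0$ and $a=v_i$.

Finally, take $\theta_0$ exposing $G$, and set $\Phi=M^{-1}\Psi$. Then $\Phi v_i=e_i$, and (10) gives $|\Phi a|\le\|\Phi a\|_1\le1.05/0.85<\sqrt2$ for all arms. ∎

## Appendix C. Proof of Theorem 3

Define
$$\Lambda_j=2\sum_{i=2}^j(\sqrt i+\sqrt2)^{-2}.$$
Since $\frac12\ln j\le\sum_{i=2}^j1/i\le\ln j$, we have $\frac14\ln j\le\Lambda_j\le2\ln j$. Also $\Lambda_j\ge2\ln j-C$.

The next lemma carries the argument of [3], which raises one arm at a time, over to an embedded bandit.

**Lemma 4.** *If $\mathcal A$ contains a $j$-armed bandit with gain $\beta$, where $j\ge2$, then all conclusions of Theorem 3 hold for every $0<\ell\le\Lambda_j/\beta$.*

*Proof.* For $\mu\in\mathbb R^j$, let $\theta(\mu)=L\theta_0+\Phi^\top\mu$. The mean of $v_i$ is $\mu_i$ plus a constant that does not depend on $i$. Given finitely many $\mu$, a large $L$ makes all other arms worse than every $v_i$ by as much as we wish.

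We use vectors $\mu^1,\dots,\mu^j$ with $\mu^i=\mu^1+b_ie_i$ for $i\ge2$. Let $P_i$ be the law of the interaction under $\theta(\mu^i)$, and let $A_t$ be the arm pulled at time $t$. Put $N_i=\mathbb E_{P_1}\sum_t(\Phi A_t)_i^2$. The divergence decomposition [9, Lemma 15.1] and the gain condition give
$$\mathrm{KL}(P_1\|P_i)=\tfrac12b_i^2N_i,\qquad\sum_{i=2}^jN_i\le\beta T.\tag{11}$$

*Proof of (1).* Take
$$\mu^1=h^{-1/2}(0,-\sqrt2,\dots,-\sqrt j),\qquad b_i=(\sqrt i+\sqrt2)/\sqrt h.$$
Under $\mu^1$, arm $v_l$ has rank $l$ and gap $\sqrt{l/h}$ for $l\ge2$. Under $\mu^i$, arm $v_i$ is best and $v_1$ is second with gap $\sqrt{2/h}$. Every other $v_l$ has rank at most $l+1$ and gap at least $\sqrt{(l+1)/h}$. For large $L$, all $j$ instances therefore have $H_{2,\mathrm{lin}}=h$.

By (11), some $i\ge2$ has $\mathrm{KL}(P_1\|P_i)\le\beta T/(h\Lambda_j)\le T/(h\ell)$. The Bretagnolle–Huber inequality [9, Theorem 14.2] gives
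$$P_1[\text{output}\ne v_1]+P_i[\text{output}=v_1]\ge\tfrac12e^{-T/(h\ell)},$$
which proves (1). The $j$ instances do not depend on $T$, so one of them satisfies (1) for infinitely many $T$. Hence $\kappa(\mathcal A)\ge\ell$.

*Proof of (2).* Take $\mu^1=(0,-2,\dots,-j)$ and $b_i=2i$. For $i\ge2$ and large $L$, the hardness $h_i=H_{1,\mathrm{lin}}(\theta(\mu^i))$ satisfies
$$h_i\le\frac2{i^2}+\sum_{l\ge2}\frac1{(i+l)^2}+\frac1j\le\frac3i,$$
where $1/j$ accounts for the arms outside the embedded bandit. By (11), some $i\ge2$ has $N_i\le2\beta T/(i\ln j)$. Since $\ell\le2\ln j/\beta$,
$$\mathrm{KL}(P_1\|P_i)\le\frac{4\beta Ti}{\ln j}\le\frac{24T}{h_i\ell}.$$

If $P_1[\text{output}=v_1]\le1/2$, then (2) holds for $\theta(\mu^1)$. Otherwise, data processing gives
$$\mathrm{KL}(P_1\|P_i)\ge\tfrac12\ln\frac1{P_i[\text{output}=v_1]}-\ln2,$$
and (2) holds for $\theta(\mu^i)$. ∎

**Proof of Theorem 3.** Suppose first that $\mathcal A$ is simplicial. Apply Theorem 2(i) with $\varepsilon=1/\ln d$ and $j=\lfloor cd/(\ln K\ln^{10}d)\rfloor$. If the constant $C$ in the definition of $\ell$ is large enough, then $\ell>0$ forces $j\ge2$. Since $\varepsilon\Lambda_j\le2$, we also have, for large enough $C$,
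$$\frac{\Lambda_j}{1+\varepsilon}\ge\Lambda_j-2\ge2\ln\frac d{\ln K}-C\ln\ln d .$$

For an arbitrary arm set, apply Theorem 2(ii) with $j=\lfloor(d^2/(20^4K))^{1/6}\rfloor$. If $K\le cd^2$ with $c$ small enough, then $j\ge2$ and
$$\Lambda_j/2\ge\tfrac18\ln j\ge c\ln(d^2/K).$$

In both cases, Lemma 4 completes the proof. ∎
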